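\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle #1|}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\begin{document}

\title{A Simple Estimator for Quantum R\'enyi and Tsallis Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample complexity upper bounds of
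Chen and Wang (2026) for quantum R\'enyi and Tsallis entropies. The following
numbers of samples of a $d$-dimensional state suffice for additive error
$\varepsilon$ at order $\alpha$.
\begin{itemize}
  \item If $0<\alpha<1$:
  $O(d^{1+1/\alpha}/\varepsilon^{1/\alpha}+d^{1/\alpha-1}/\varepsilon^2)$
  (R\'enyi) and
  $O(d^{1+1/\alpha}/\varepsilon^{1/\alpha}+d^{2-2\alpha}/\varepsilon^2)$
  (Tsallis).
  \item If $\alpha>1$:
  $O(d^2/\varepsilon^{1/\alpha}+d^{1-1/\alpha}/\varepsilon^2)$ (R\'enyi).
\end{itemize}
The original proof treats the two ranges with different estimators, and rests on
relative-error tomography and on the higher differentiability of Schatten norms.
We use one estimator and one error bound for all orders, and assume only
textbook facts. A measurement of a Poisson number of samples returns
$\sqrt\rho$, up to a unitary factor, plus exactly Gaussian noise. The bias of
our estimator is then a single finite difference.
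\end{abstract}

\tableofcontents

\section{Introduction}

How many samples does it take to learn the entropy of an unknown source? For
distributions on $d$ symbols, the answer is known up to constant factors for
Shannon entropy \cite{JVHW15,WY16} and for R\'enyi entropy of every fixed order
\cite{AOST17,Wan26b}. The power sums that define Tsallis entropy are treated in
\cite{JVHW15}.

For a $d$-dimensional quantum state $\rho$, the R\'enyi and Tsallis entropies of
order $\alpha>0$, $\alpha\neq1$, are
\[
  \mathrm{S}^{\mathrm{R}}_\alpha(\rho)=\frac{\log \mathrm{F}_\alpha(\rho)}{1-\alpha},
  \qquad
  \mathrm{S}^{\mathrm{T}}_\alpha(\rho)=\frac{\mathrm{F}_\alpha(\rho)-1}{1-\alpha},
  \qquad\text{where }\mathrm{F}_\alpha(\rho)=\tr(\rho^\alpha).
\]
Earlier estimators, based on weak Schur sampling, gave the following bounds.
\begin{itemize}
  \item \textbf{R\'enyi entropy.} Acharya, Issa, Shende, and Wagner
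  \cite{AISW20} used $O(d^{2/\alpha}/\varepsilon^{2/\alpha})$ samples for
  $\alpha<1$ and $O(d^2/\varepsilon^2)$ samples for non-integer $\alpha>1$. They
  also settled the integer orders.
  \item \textbf{Tsallis entropy.} Chen, Liu, and Wang \cite{CLW26} used
  $O(d^{2/\alpha}/\varepsilon^{2/\alpha})$ samples for $\alpha<1$. For
  $\alpha>1$, a number of samples independent of $d$ suffices.
\end{itemize}
Chen and Wang \cite{CW26} improved these three bounds, reaching the lower bounds
of \cite{Wan26a} up to polylogarithmic factors. Our contribution is a simpler
proof of their main theorem. Throughout, implied constants depend only on
$\alpha$ unless a subscript indicates otherwise.

\begin{theorem}[Quantum R\'enyi and Tsallis entropy estimation,
{\cite[Theorem 1.1]{CW26}}]\label{thm:main}
Let $0<\varepsilon\le1$, and let $\rho$ be an unknown $d$-dimensional state.
Each entropy below can be estimated to additive error $\varepsilon$, with
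probability at least $0.98$, from the stated number of samples of $\rho$.
\begin{itemize}
  \item If $0<\alpha<1$, then $\mathrm{S}^{\mathrm{R}}_\alpha(\rho)$ and
  $\mathrm{S}^{\mathrm{T}}_\alpha(\rho)$ take, respectively,
  \[
    O\!\left(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}}
      +\frac{d^{1/\alpha-1}}{\varepsilon^2}\right)
    \quad\text{and}\quad
    O\!\left(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}}
      +\frac{d^{2-2\alpha}}{\varepsilon^2}\right)
  \]
  samples. If $\alpha\le1/2$, the second term of each bound can be dropped.
  \item If $\alpha>1$, then $\mathrm{S}^{\mathrm{R}}_\alpha(\rho)$ takes
  \[
    O\!\left(\frac{d^2}{\varepsilon^{1/\alpha}}
      +\frac{d^{1-1/\alpha}}{\varepsilon^2}\right)
  \]
  samples.
\end{itemize}
\end{theorem}

The second item is stated in \cite{CW26} for non-integer $\alpha$; this
restriction plays no role below. To our knowledge, the proof in \cite{CW26} is
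the only earlier one. Table~\ref{tab:compare} compares it with ours.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}\vspace{2mm}
\begin{tabularx}{\textwidth}{lLLL}
\toprule
 & \cite{CW26}, $0<\alpha<1$ & \cite{CW26}, $\alpha>1$ & This work, all $\alpha$\\
\midrule
Measurement
 & Relative-error tomography \cite{PSTW26}, then an adaptive second stage
 & Random purification and Hayashi's POVM, $\lceil\alpha\rceil$ batches
 & Random purification and Hayashi's POVM, one batch of Poisson size\\
\midrule
Bias
 & Hessian bound by the Bures $\chi^2$-divergence
 & Taylor expansion of Schatten norms \cite{PS14}, beta moments, a Vandermonde system
 & One finite difference\\
\midrule
Variance
 & Second moments in three ranges of $\alpha$
 & Radial and angular parts, spherical Poincar\'e inequality
 & Weyl's inequality, Gaussian Poincar\'e inequality\\
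\bottomrule
\end{tabularx}
\end{table}

\subsection{Techniques}

We start from the plan that Chen and Wang use for $\alpha>1$: purify the samples
at random, apply Hayashi's measurement, cancel the bias by extrapolation, and
bound the variance by a Poincar\'e inequality. Two changes remove most of the
analysis and make the same argument work for $\alpha<1$.

\paragraph{Notation and standard facts.}
For $X\in\C^{d\times d}$, let $\sigma_1(X)\ge\dots\ge\sigma_d(X)$ be its
singular values. Put $\|X\|=\sigma_1(X)$ and $\|X\|_p^p=\sum_i\sigma_i(X)^p$ for
$p>0$, so that $\mathrm{F}_\alpha(\rho)=\|\sqrt\rho\|_{2\alpha}^{2\alpha}$. A
\emph{Ginibre matrix} has independent standard complex Gaussian entries; its
density is $\gamma(Z)=\pi^{-d^2}e^{-\|Z\|_2^2}$. Gradients refer to the real
inner product $\operatorname{Re}\tr(X^\dagger Y)$.

\begin{fact}\label{fact}
Let $X,H\in\C^{d\times d}$, and let $G$ be a $d\times d$ Ginibre matrix.
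\begin{itemize}
  \item[(a)] $|\sigma_i(X+H)-\sigma_i(X)|\le\|H\|$ for every $i$.
  \item[(b)] $\E\|G\|^q=O_q(d^{q/2})$ for every $q>0$.
  \item[(c)] $\Var[h(G)]\le\frac12\E\|\nabla h(G)\|_2^2$ for every real $C^1$
  function $h$ with $\E[h(G)^2]<\infty$.
  \item[(d)] For $p>1$, the function $f(X)=\|X\|_p^p$ is $C^1$, and
  $\|\nabla f(X)\|_2^2=p^2\sum_i\sigma_i(X)^{2p-2}$.
\end{itemize}
\end{fact}

Item (a) is Weyl's inequality \cite[Chapter III]{Bha97}, item (b) is the
integrated form of the tail bound \cite[Theorem 4.4.5]{Ver18}, and item (c) is
the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM13}. Item (d) is the
rule $\nabla\tr\phi(A)=\phi'(A)$ for Hermitian $A$ and $\phi\in C^1(\mathbb R)$,
applied to $\phi(x)=|x|^p/2$ and the \emph{Hermitian dilation}
$A=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$, whose
eigenvalues are $\pm\sigma_i(X)$.

\paragraph{Making the noise Gaussian.}
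On a fixed number of samples, Hayashi's measurement has an error of random size
whose direction is uniform on a sphere depending on the state. We instead take a
Poisson number of samples, with mean $n$, and index the outcomes by unnormalized
vectors. After rescaling, the outcome is exactly $\sqrt\rho\,U+G/\sqrt n$, where
$U$ is unitary (Lemma~\ref{lem:gauss}). Singular values do not see $U$. What
remains is the classical problem of estimating $\|M\|_{2\alpha}^{2\alpha}$ from
$M+G/\sqrt n$, where $M=\sqrt\rho$.

\paragraph{A finite difference in place of a Taylor expansion.}
By adding Gaussian noise of our own, we can simulate $M+jG/\sqrt n$ for
$j=1,\dots,k$. We extrapolate to $j=0$ with binomial weights. The bias is then,
up to sign, the expected $k$-th difference of
$t\mapsto\|M+tG/\sqrt n\|_{2\alpha}^{2\alpha}$. Bounding it requires no
derivatives of the Schatten norm: the function $|x|^{2\alpha}$ is an integral of
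trigonometric polynomials, and differences of matrix exponentials are easy to
control (Lemma~\ref{lem:diff}). For any $\alpha>0$ and $k>2\alpha$, this gives
bias $O(d(d/n)^\alpha)$.

\subsection{Related work}

Besides the plan taken from \cite{CW26}, our tools have the following origins.

The random purification channel is from Tang, Wright, and Zhandry \cite{TWZ25}.
We reproduce the short construction of Girardi, Mele, and Lami \cite{GML25}.
Following this channel by Hayashi's measurement \cite{Hay98} is an idea of
Pelecanos, Spilecki, Tang, and Wright \cite{PSTW25}; see also \cite{LT26}.
Poisson sample sizes are routine in classical estimation
\cite{JVHW15,WY16,AOST17}. The last step of Lemma~\ref{lem:gauss} is a familiar
calculation of quantum optics: a Poisson mixture of number states is a coherent
state with a random phase \cite{Mol97}, and heterodyne detection of a coherent
state has Gaussian noise. An asymptotic Gaussian description of pure-state
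models appears in \cite{BGN18}.

Adding noise and extrapolating back to zero noise is the
simulation--extrapolation method of Cook and Stefanski \cite{CS94}. Koltchinskii
and Zhilova \cite{KZ21} developed a closely related bias reduction for smooth
functionals of a Gaussian mean. Lemma~\ref{lem:diff} is essentially the trace
form, for $|x|^p$, of the higher-order operator difference estimates of
Aleksandrov and Peller \cite{AP10}. We borrow their idea of treating each
frequency separately, and prove the case we need directly. The power-sum
inequalities in Section~\ref{sec:main} are as in \cite[Lemma 1]{AOST17}.

Polynomial methods save logarithmic factors in estimating the spectrum
\cite{PSTW26,BST26} and the von Neumann entropy \cite{CGW26}. We do not pursue
such savings.

\section{R\'enyi and Tsallis Entropy with
\texorpdfstring{$\alpha>0$}{alpha > 0}}

Fix $\alpha>0$, and write
\[
  F=\tr(\rho^\alpha),\qquad
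  V=\begin{cases}
      0, & \alpha\le1/2,\\
      \tr(\rho^{2\alpha-1}), & \alpha>1/2.
    \end{cases}
\]
Every case of Theorem~\ref{thm:main} comes from the following bound.

\begin{theorem}[Mean squared error]\label{thm:mse}
For every real $n>0$, Algorithm~\ref{alg} uses a Poisson number of samples with
mean $n$, and its output satisfies
\[
  \E\big[(\widehat F-F)^2\big]
  \le C_\alpha\left(d^2\left(\frac dn\right)^{2\alpha}+\frac Vn\right),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\subsection{The estimator}

The only quantum step is the following measurement, which is constructed in
Section~\ref{sec:gauss}.

\begin{lemma}[Gaussian observation]\label{lem:gauss}
For every real $n>0$, there is a procedure $\mathsf{Observe}(\rho,d,n)$ that
draws $N\sim\operatorname{Poi}(n)$, measures $N$ samples of the unknown state
$\rho$, and outputs a matrix distributed as
\[
  Z=\sqrt{n\rho}\,U+G,
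\]
where $U$ is a Haar-random unitary and $G$ is an independent Ginibre matrix.
\end{lemma}

\begin{algorithm}[htbp]
\caption{$\mathsf{Extrapolate}(\rho,d,\alpha,n)$}\label{alg}
\begin{algorithmic}[1]
\Require Sample access to a $d$-dimensional state $\rho$; real numbers
$\alpha,n>0$.
\Ensure An estimate $\widehat F$ of $\tr(\rho^\alpha)$.
\State $k\gets\lfloor2\alpha\rfloor+1$.
\State $Z\gets\mathsf{Observe}(\rho,d,n)$. \Comment{Lemma~\ref{lem:gauss}}
\State Draw an independent Ginibre matrix $G'$.
\State $Y_j\gets n^{-\alpha}\,\big\|Z+\sqrt{j^2-1}\,G'\big\|_{2\alpha}^{2\alpha}$
for $j=1,\dots,k$.
\State \Return $\widehat F\gets\sum_{j=1}^k(-1)^{j+1}\binom kj Y_j$.
\end{algorithmic}
\end{algorithm}

The Tsallis estimate is $(\widehat F-1)/(1-\alpha)$. The R\'enyi estimate is
$\log(\widehat F)/(1-\alpha)$ if $\widehat F>0$, and $0$ otherwise.

\subsection{Main proof}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
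Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\rho$. We have $F\ge1$ if
$\alpha<1$, and $F\ge d^{1-\alpha}$ if $\alpha>1$. For $\alpha>1/2$, put
$r=2-1/\alpha$, so that $V=\sum_i\lambda_i^{2\alpha-1}=\sum_i(\lambda_i^\alpha)^r$.
\begin{itemize}
  \item If $1/2<\alpha<1$, both $2\alpha-1$ and $r$ lie in $(0,1)$. By
  concavity, $V\le d^{2-2\alpha}$ and $V\le d^{1-r}F^r\le d^{1/\alpha-1}F^2$.
  \item If $\alpha>1$, then $r>1$, so
  $V\le F^r=F^{-1/\alpha}F^2\le d^{1-1/\alpha}F^2$.
\end{itemize}
Theorem~\ref{thm:mse} therefore gives
\[
  \E\big[(\widehat F-F)^2\big]\le C_\alpha\cdot
  \begin{cases}
    (d^{1+1/\alpha}/n)^{2\alpha}, & 0<\alpha\le1/2,\\[2pt]
    (d^{1+1/\alpha}/n)^{2\alpha}
      +\min\{d^{2-2\alpha},\,d^{1/\alpha-1}F^2\}/n, & 1/2<\alpha<1,\\[2pt]
    F^2\big((d^2/n)^{2\alpha}+d^{1-1/\alpha}/n\big), & \alpha>1.
  \end{cases}
\]
Let $n$ be $K$ times the expression inside the relevant $O(\cdot)$ of
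Theorem~\ref{thm:main}, keeping only its first term if $\alpha\le1/2$. The mean
squared error is then at most $C_\alpha(K^{-2\alpha}+K^{-1})\varepsilon^2$ in the
Tsallis case, and at most $F^2$ times this in the R\'enyi case.

Put $\eta=|1-\alpha|\varepsilon$ and $\delta=1-e^{-\eta}=\Theta(\varepsilon)$.
Choose $K$, depending only on $\alpha$, so that
$C_\alpha(K^{-2\alpha}+K^{-1})\varepsilon^2\le\delta^2/100$. By Markov's
inequality, the following holds with probability at least $0.99$.
\begin{itemize}
  \item In the Tsallis case, $|\widehat F-F|\le\delta\le\eta$.
  \item In the R\'enyi case, $|\widehat F-F|\le\delta F$, and so
  $e^{-\eta}\le\widehat F/F\le2-e^{-\eta}\le e^{\eta}$.
\end{itemize}
In both cases the entropy estimate has error at most
$\eta/|1-\alpha|=\varepsilon$.

To bound the number of samples in the worst case, output $0$ without measuring
whenever $N>100n$. This has probability at most $0.01$. The resulting estimator
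never uses more than $100n$ samples, and succeeds with probability at least
$0.98$.
\end{proof}

\subsection{Proof of the mean squared error bound}

We now prove Theorem~\ref{thm:mse}. The bias is handled by a deterministic
inequality, proved in Section~\ref{sec:diff}.

\begin{lemma}[Finite differences]\label{lem:diff}
Let $k$ be an integer and let $0<p<k$. For all $M,H\in\C^{d\times d}$,
\[
  \left|\sum_{j=0}^k(-1)^j\binom kj\|M+jH\|_p^p\right|
  \le O_{p,k}\big(d\,\|H\|^p\big).
\]
\end{lemma}

Set $p=2\alpha$, $M=\sqrt\rho$, and $H=G/\sqrt n$. Then $F=\|M\|_p^p$, and
$\E\|H\|^q=O_q((d/n)^{q/2})$ by Fact~\ref{fact}(b). Conditioned on $U$, the matrix
$(G+\sqrt{j^2-1}\,G')U^\dagger$ has the law of $jG$. Multiplying by $U^\dagger$
preserves singular values, so for each $1\le j\le k$,
\begin{equation}\label{eq:law}
  Y_j\ \text{ has the same law as }\ \|M+jH\|_p^p.
\end{equation}
The joint law of the $Y_j$ will not be needed.

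\subsubsection{Bias}

By \eqref{eq:law} and Lemma~\ref{lem:diff},
\begin{equation}\label{eq:bias}
  \big|F-\E[\widehat F]\big|
  =\left|\E\sum_{j=0}^k(-1)^j\binom kj\|M+jH\|_p^p\right|
  \le O\big(d\,\E\|H\|^p\big)
  \le O\big(d\,(d/n)^\alpha\big).
\end{equation}

\subsubsection{Variance}

If $\alpha\le1/2$, then $p\le1$, so $|x^p-y^p|\le|x-y|^p$ for $x,y\ge0$.
Fact~\ref{fact}(a) gives $\big|\|M+jH\|_p^p-F\big|\le d\,\|jH\|^p$, and hence
\[
  \Var[Y_j]\le\E\big[(Y_j-F)^2\big]\le O\big(d^2(d/n)^{2\alpha}\big).
\]
If $\alpha>1/2$, then $p>1$. Parts (c) and (d) of Fact~\ref{fact}, followed by
part (a), give
\begin{align*}
  \Var[Y_j]
  &\le\frac{j^2p^2}{2n}\,\E\sum_{i=1}^d\sigma_i(M+jH)^{2p-2}\\
  &\le O\!\left(\frac1n\sum_{i=1}^d\sigma_i(M)^{2p-2}
       +\frac dn\,\E\|H\|^{2p-2}\right)
  \le O\!\left(\frac Vn+\left(\frac dn\right)^{2\alpha}\right).
\end{align*}
Standard deviation is subadditive, so in either case
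\[
  \Var[\widehat F]\le4^k\max_j\Var[Y_j]\le O\big(d^2(d/n)^{2\alpha}+V/n\big).
\]
Adding the square of \eqref{eq:bias} proves Theorem~\ref{thm:mse}. \qed

\subsection{Technical lemmas}

\subsubsection{The Gaussian observation}\label{sec:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For a matrix $X$, let
$\kett X=\sum_{a,b}X_{ab}|a\rangle|b\rangle\in\C^d\otimes\C^d$, where the second
factor is an ancilla. Then $(A\otimes I)\kett X=\kett{AX}$ and
$\tr_{\mathrm{anc}}\kett X\braa X=XX^\dagger$. Condition on $N$, and write
$P_X=(\kett X\braa X)^{\otimes N}$; this is the scalar $1$ if $N=0$.

\emph{Purification} (following \cite{GML25}).
Let $R=\E_U[P_U]$. Since $\tr_{\mathrm{anc}}R=I$, the map
$\Lambda(\tau)=\sqrt R\,(\tau\otimes I_{\mathrm{anc}})\sqrt R$ is a channel. It
does not depend on $\rho$, and its outputs are supported on the symmetric
subspace of $(\C^d\otimes\C^d)^{\otimes N}$. By Haar invariance, $R$ commutes
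with $(W\otimes I)^{\otimes N}$ for every unitary $W$. For $\rho\succ0$, the
commutator $[R,(\rho^z\otimes I)^{\otimes N}]$ is thus an entire function of $z$
that vanishes on the imaginary axis, and hence everywhere. So $R$ commutes with
$S=(\sqrt\rho\otimes I)^{\otimes N}$, and by continuity this holds for singular
$\rho$ too. Therefore
\[
  \Lambda(\rho^{\otimes N})=\sqrt R\,S^2\sqrt R=SRS=\E_U\big[P_{\sqrt\rho\,U}\big].
\]

\emph{Measurement.}
By Wick's formula for Gaussian moments, $\int P_Z\,\gamma(Z)\dd Z$ is the sum of
the $N!$ operators that permute the $N$ copies of $\C^d\otimes\C^d$. This sum is
$N!$ times the projector onto the symmetric subspace. Hence
$P_Z\,\gamma(Z)\dd Z/N!$ is a POVM on that subspace. The procedure
$\mathsf{Observe}$ applies $\Lambda$, measures this POVM, and returns the outcome
$Z$. Given $N$, the density of $Z$ is
\[
  \gamma(Z)\,\frac{\E_U|w|^{2N}}{N!},
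  \qquad\text{where } w=\tr(Z^\dagger\sqrt\rho\,U).
\]

\emph{Averaging over $N$.}
Since $e^{\ii\theta}U$ has the same law as $U$, we have
$\E_U[w^a\overline w^{\,b}]=0$ for $a\ne b$. Also $|w|\le\|Z\|_2$, so power series
in $w$ and $\overline w$ may be averaged term by term. The unconditional density
of $Z$ is therefore
\[
  \gamma(Z)\,e^{-n}\sum_{N=0}^\infty\frac{n^N\,\E_U|w|^{2N}}{(N!)^2}
  =\gamma(Z)\,e^{-n}\,\E_U\big[e^{\sqrt n\,w}\,e^{\sqrt n\,\overline w}\big]
  =\E_U\big[\gamma(Z-\sqrt{n\rho}\,U)\big],
\]
where the last step uses
$\|Z-\sqrt{n\rho}\,U\|_2^2=\|Z\|_2^2-\sqrt n\,(w+\overline w)+n$. This is the
density of $\sqrt{n\rho}\,U+G$.
\end{proof}

\subsubsection{Finite differences of Schatten norms}\label{sec:diff}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
For a function $g$ of a real variable $t$, write
$\Delta g=\sum_{j=0}^k(-1)^j\binom kj g(j)$. We first show that all Hermitian
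matrices $A,B$ satisfy
\begin{equation}\label{eq:exp}
  \big\|\Delta\,e^{\ii(A+tB)}\big\|\le\min\{2,\|B\|\}^k.
\end{equation}
The bound $2^k$ is the triangle inequality. For the other bound, let
$g_m(t)=(e^{\ii A/m}e^{\ii tB/m})^m$. By the product rule, $g_m^{(k)}(t)$ is a sum
of $m^k$ terms, each a product of unitaries and $k$ factors $\ii B/m$. Hence
\[
  \|\Delta g_m\|
  =\left\|\int_{[0,1]^k}g_m^{(k)}(t_1+\dots+t_k)\dd t_1\cdots\dd t_k\right\|
  \le\|B\|^k.
\]
The Lie product formula says that $g_m(t)\to e^{\ii(A+tB)}$ as $m\to\infty$, and
\eqref{eq:exp} follows.

Now let $A$ and $B$ be the $2d\times2d$ Hermitian dilations of $M$ and $H$, so
that $\|B\|=\|H\|$. The constant $c=\int_0^\infty\sin^{2k}(\xi)\,\xi^{-p-1}\dd\xi$
is positive and finite, and rescaling gives
$\int_0^\infty\sin^{2k}(\xi x)\,\xi^{-p-1}\dd\xi=c|x|^p$ for real $x$. Summing
over the eigenvalues $\pm\sigma_i(M+tH)$ of $A+tB$, we get
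\[
  \|M+tH\|_p^p
  =\frac1{2c}\int_0^\infty\tr\sin^{2k}\!\big(\xi(A+tB)\big)\,
    \frac{\mathrm d\xi}{\xi^{p+1}}.
\]
By the binomial theorem, $\sin^{2k}x=\sum_{|\ell|\le k}b_\ell\,e^{2\ii\ell x}$
with $\sum_\ell|b_\ell|=1$. Apply \eqref{eq:exp} to each pair
$(2\ell\xi A,\,2\ell\xi B)$, and bound each trace by $2d$ times the operator norm.
This yields
\[
  \Big|\Delta\,\|M+tH\|_p^p\Big|
  \le\frac dc\int_0^\infty\min\{2,\,2k\xi\|H\|\}^k\,\frac{\mathrm d\xi}{\xi^{p+1}}
  =\frac{2^kk^p}{c}\left(\frac1{k-p}+\frac1p\right)d\,\|H\|^p.\qedhere
\]
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{JVHW15}
\small

\bibitem[AISW20]{AISW20}
J.~Acharya, I.~Issa, N.~V. Shende, and A.~B. Wagner.
Estimating quantum entropy.
\emph{IEEE J. Sel. Areas Inf. Theory}, 1(2):454--468, 2020. arXiv:1711.00814.

\bibitem[AOST17]{AOST17}
J.~Acharya, A.~Orlitsky, A.~T. Suresh, and H.~Tyagi.
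Estimating R\'enyi entropy of discrete distributions.
\emph{IEEE Trans. Inf. Theory}, 63(1):38--56, 2017.

\bibitem[AP10]{AP10}
A.~B. Aleksandrov and V.~V. Peller.
Operator H\"older--Zygmund functions.
\emph{Adv. Math.}, 224(3):910--966, 2010. arXiv:0907.3049.

\bibitem[BGN18]{BGN18}
C.~Butucea, M.~Gu\c{t}\u{a}, and M.~Nussbaum.
Local asymptotic equivalence of pure states ensembles and quantum Gaussian white
noise. \emph{Ann. Statist.}, 46(6B):3676--3706, 2018.

\bibitem[Bha97]{Bha97}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[BST26]{BST26}
A.~Bakshi, A.~V. Singh, and X.~Tan.
Optimal spectrum estimation. arXiv:2609.30171, 2026.

\bibitem[CGW26]{CGW26}
Z.~Chen, M.~Gao, and Q.~Wang.
Optimal von Neumann entropy estimation. arXiv:2608.11151, 2026.

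\bibitem[CLW26]{CLW26}
K.~Chen, Y.~Liu, and Q.~Wang.
Trace estimation of quantum state powers: Sample complexity and computational
hardness. arXiv:2505.09563.

\bibitem[CS94]{CS94}
J.~R. Cook and L.~A. Stefanski.
Simulation-extrapolation estimation in parametric measurement error models.
\emph{J. Amer. Statist. Assoc.}, 89(428):1314--1328, 1994.

\bibitem[CW26]{CW26}
K.~Chen and Q.~Wang.
Nearly sample-optimal estimators for quantum R\'enyi and Tsallis entropies.
arXiv:2608.18070, 2026.

\bibitem[GML25]{GML25}
F.~Girardi, F.~A. Mele, and L.~Lami.
Random purification channel made simple. arXiv:2511.23451, 2025.

\bibitem[Hay98]{Hay98}
M.~Hayashi.
Asymptotic estimation theory for a finite-dimensional pure state model.
\emph{J. Phys. A}, 31(20):4633--4655, 1998.

\bibitem[JVHW15]{JVHW15}
J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman.
Minimax estimation of functionals of discrete distributions.
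\emph{IEEE Trans. Inf. Theory}, 61(5):2835--2885, 2015.

\bibitem[KZ21]{KZ21}
V.~Koltchinskii and M.~Zhilova.
Efficient estimation of smooth functionals in Gaussian shift models.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57(1):351--386, 2021.

\bibitem[LT26]{LT26}
A.~Lowe and X.~Tan.
Random dimension reduction and learning symmetric properties of quantum states.
arXiv:2606.23592, 2026.

\bibitem[M{\o}l97]{Mol97}
K.~M{\o}lmer. Optical coherence: A convenient fiction.
\emph{Phys. Rev. A}, 55(4):3195--3203, 1997.

\bibitem[PS14]{PS14}
D.~Potapov and F.~Sukochev.
Fr\'echet differentiability of $\mathcal S^p$ norms.
\emph{Adv. Math.}, 262:436--475, 2014.

\bibitem[PSTW25]{PSTW25}
A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright.
Mixed state tomography reduces to pure state tomography.
arXiv:2511.15806, 2025.

\bibitem[PSTW26]{PSTW26}
A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright.
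The Keyl--Werner algorithm is not optimal for spectrum estimation.
arXiv:2607.27117, 2026.

\bibitem[TWZ25]{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry.
Conjugate queries can help. arXiv:2510.07622, 2025.

\bibitem[Ver18]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wan26a]{Wan26a}
Q.~Wang. A unified complexity framework for quantum property testing.
arXiv:2608.02600, 2026.

\bibitem[Wan26b]{Wan26b}
Q.~Wang. Settling the sample complexity of R\'enyi entropy estimation.
arXiv:2610.10389, 2026.

\bibitem[WY16]{WY16}
Y.~Wu and P.~Yang.
Minimax rates of entropy estimation on large alphabets via best polynomial
approximation. \emph{IEEE Trans. Inf. Theory}, 62(6):3702--3720, 2016.

\end{thebibliography}

\end{document}
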